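# The incomplete beta function law for parallel tempering to all orders, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incomplete beta function law of Predescu, Predescu, and Ciobanu gives the acceptance probability of parallel tempering swaps with an error $O(|R-1|^3)$, where $R$ is the temperature ratio and the constant depends on the system. We extend the law to a convergent series with an explicit remainder. With $k$ correction terms, the new law is exact for harmonic oscillators and has error $O(|R-1|^{2k+1})$ for every system. For $d$-dimensional systems away from phase transitions, including lattice systems, its error is $O(d^{-k-1})$ for all $R$ at once, and this order is attained. The first correction needs only the heat capacity and the mean potential fluctuation. It has error $O(d^{-2})$, whereas the original law has worst-case error of order $d^{-1}$. We also prove sharp two-sided bounds that hold across phase transitions, establish the empirical heat-capacity law away from transitions, and determine there the minimal number of replicas up to an additive constant.

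## I. Introduction

Parallel tempering [1,2] runs copies of a system at several temperatures and lets neighboring copies exchange configurations. To place the temperatures, one must predict the equilibrium probability $Ac(\beta,\beta')$ that an exchange between inverse temperatures $\beta<\beta'$ is accepted. Write

$$R=\frac{\beta'}{\beta},\qquad \bar\beta=\frac{\beta+\beta'}2,\qquad y=\frac{R-1}{R+1}.$$

For a harmonic oscillator of dimension $2c$, the answer is [3]

$$Ac_H(y,c)=\frac{2}{B(c,c)}\int_0^{1/(1+R)}[\theta(1-\theta)]^{c-1}d\theta=1-M_H(c)\int_0^y(1-t^2)^{c-1}dt,\tag{1}$$

where $M_H(c)=2^{2-2c}/B(c,c)$. Systems of constant heat capacity were also treated by Kofke [4].

For a general system, let $M(b)=b\langle|U-U'|\rangle_b$, where $U,U'$ are the potential energies of two independent copies at inverse temperature $b$. The main theorem of Predescu, Predescu, and Ciobanu [3] is

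$$Ac(\beta,\beta')=Ac_H(y,c_0)+O(|R-1|^3),\qquad M_H(c_0)=M(\bar\beta).\tag{2}$$

They also proposed an empirical law, in which the potential part $C_V(\bar\beta)$ of the heat capacity replaces $c_0$. Syed and coworkers [5,6] later proved, under moment conditions, that

$$Ac(\beta,\beta')=1-\Lambda+O(|\beta'-\beta|^3),\qquad \Lambda=\int_\beta^{\beta'}\frac{M(b)}{2b}\,db.\tag{3}$$

The "communication barrier" $\Lambda$ now underlies the theory of non-reversible parallel tempering [5–7]. A second line of work treats the energy as Gaussian and obtains a complementary error function [8]. Atchadé, Roberts, and Rosenthal [9] proved that this is the large-dimension limit for independent, identically distributed coordinates.

To our knowledge, Eqs. (2) and (3) are the most precise results available for general systems. Their remainders do not cover the regime of actual simulations. There $R-1$ is of order $d^{-1/2}$ and the third moments in the remainders are of order $d^{3/2}$, so the error bounds do not tend to zero. This raises the question addressed here: is there a form of the law whose accuracy is guaranteed at a fixed acceptance probability, and improves with the size of the system?

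In Section II, we construct such a law to all orders (Theorem 1). For one fixed system, a higher order in $R-1$ could be had from Taylor's formula. The substance of the theorem is the bound on the coefficients. Away from phase transitions, the $j$th coefficient is a difference of two terms of size $d^{j+1/2}$, and we show that it is $O(d^{-1/2})$. In Section III, we prove that $1-\Lambda\le Ac\le e^{-\Lambda}$ for all systems and temperatures, and we give Eq. (3) an explicit remainder with a sharp constant (Theorem 2). Section IV treats the empirical law and temperature schedules. The examples of Section V establish the sharpness claims.

Three ideas in Section II come from elsewhere. An integral representation equivalent to Eq. (6), and the approximation by $\operatorname{erfc}\sqrt f$, appear in the signal-detection work of Barrett, Abbey, and Clarkson [10]. The subtraction of a pole near a saddle point is the method of Bleistein and of Lugannani and Rice [11,12]. That method usually needs information on the characteristic function far from the origin. We avoid this by means of Wiener's argument for nonnegative positive definite functions (see Ref. [13]), which applies because a swap involves two copies of the system.

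## II. The incomplete beta function law to all orders

A *system* is a density of states $\Omega(dU)$, regarded as a measure on $[0,\infty)$ so that discrete spectra are included. We assume that $\Omega$ is not concentrated at one point and that $Q(b)=\int e^{-bU}\Omega(dU)$ is finite for $b>0$. Averages over independent energies with distribution $P_b(dU)=e^{-bU}\Omega(dU)/Q(b)$ are written $\langle\cdot\rangle_b$, and $C_V(b)=b^2(\ln Q)''(b)$. By definition,

$$Ac(\beta,\beta')=\iint\min\{1,e^{(\beta'-\beta)(U'-U)}\}\,P_\beta(dU)P_{\beta'}(dU').\tag{4}$$

The *oscillator* with real parameter $c>0$ is the system $\Omega(dU)=U^{c-1}dU$. It has $C_V=c$, $M=M_H(c)$, and acceptance probability (1).

Fix $\bar\beta$, so that $\beta=\bar\beta(1-y)$ and $\beta'=\bar\beta(1+y)$ with $0<y<1$. Put $C=C_V(\bar\beta)$ and $X=\bar\beta(U-U')$, and define the even function $f$ by

$$e^{f(z)}=\langle e^{zX}\rangle_{\bar\beta}=\frac{Q(\bar\beta(1+z))\,Q(\bar\beta(1-z))}{Q(\bar\beta)^2}.\tag{5}$$

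The smaller of $e^{-\beta U-\beta'U'}$ and $e^{-\beta U'-\beta'U}$ is $e^{-\bar\beta(U+U')-y|X|}$. Together with the Fourier representation of $e^{-y|x|}$, this gives

$$e^{f(y)}Ac=\langle e^{-y|X|}\rangle_{\bar\beta}=\frac1\pi\int_{\mathbb R}\frac{y\,\phi(t)}{y^2+t^2}\,dt,\tag{6}$$

where $\phi(t)=\langle e^{itX}\rangle_{\bar\beta}=|\langle e^{it\bar\beta U}\rangle_{\bar\beta}|^2\ge0$. In particular, $Ac\le e^{-f(y)}$.

Being a second difference of $\ln Q$, the function $f$ is determined by the heat capacity:

$$f(y)=\int_\beta^{\beta'}\min\{b-\beta,\beta'-b\}\,\frac{C_V(b)}{b^2}\,db.\tag{7}$$

For the oscillator, $f(y)=-c\ln(1-y^2)$.

Besides $C$, our estimates involve one parameter. We call $\delta\in(0,1/2]$ *admissible* if $f$ is analytic in the complex disc $|z|<\delta$ and satisfies there

$$|f(z)-Cz^2|\le\tfrac12C|z|^2.\tag{8}$$

Every system has an admissible $\delta$, because $f(z)=Cz^2+O(z^4)$. For oscillators, every $\delta\le1/2$ is admissible. Since $f$ is convex on $[0,1)$ and $f(0)=0$, Eq. (8) implies

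$$f(y)\ge\tfrac12C\min\{y^2,\delta y\},\qquad 0\le y<1.\tag{9}$$

**Proposition 1.** *If $\delta$ is admissible, the function*

$$G(y)=e^{f(y)}\left[Ac-\operatorname{erfc}\sqrt{f(y)}\right]$$

*extends from $0<y\le\delta/4$ to an odd analytic function on the disc $|y|\le\delta/4$, where*

$$|G(y)|\le\frac{5}{\delta\sqrt C}.\tag{10}$$

*Proof.* Let $g(z)$ be the principal square root of $f(z)/(Cz^2)$. It is even, analytic for $|z|<\delta$, and real on both axes, and $g(0)=1$. Equation (8) and the Schwarz lemma give

$$|g(z)^2-1|\le\frac{|z|^2}{2\delta^2},\qquad |g(z)-1|\le1-2^{-1/2}<0.3.\tag{11}$$

Set $v=yg(y)$, $w(t)=tg(it)$, and $\tau=\delta/2$. Then $f(y)=Cv^2$ and $w(\pm iy)=\pm iv$. Also, $\phi(t)=e^{-Cw(t)^2}$ for $-\tau\le t\le\tau$.

By Cauchy's estimates, $w(t)=t+\sum_{j\ge1}w_jt^{2j+1}$ with $|w_j|\le0.3\,\delta^{-2j}$. Hence, for complex $|t|\le\tau$,

$$|w'(t)-1|\le0.3\sum_{j\ge1}\frac{2j+1}{4^j}=\frac{11}{30},\qquad |w''(t)|\le\frac{0.6}{\delta}\sum_{j\ge1}\frac{2j(2j+1)}{4^j}=\frac{104}{45\delta}.$$

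Thus $w$ is increasing on $[-\tau,\tau]$. For $|t|,|z|\le\tau$, the analytic function

$$q(t,z)=\frac{w(t)-w(z)}{t-z}=\int_0^1w'(z+s(t-z))\,ds$$

satisfies $|q|\ge19/30$ and $|\partial_tq|\le52/(45\delta)$. Therefore $|\partial_tq/q|<2/\delta$.

For real $0<y\le\delta/4$, we subtract from Eq. (6) the standard identity

$$e^{Cv^2}\operatorname{erfc}(v\sqrt C)=\frac1\pi\int_{\mathbb R}\frac{v\,e^{-Cs^2}}{v^2+s^2}\,ds\tag{12}$$

and substitute $s=w(t)$ on the range $|s|\le w(\tau)$. The result is

$$\pi G(y)=\int_{-\tau}^{\tau}J(t,y)\phi(t)\,dt+\int_{|t|>\tau}\frac{y\,\phi(t)}{y^2+t^2}\,dt-\int_{|s|>w(\tau)}\frac{v\,e^{-Cs^2}}{v^2+s^2}\,ds,\tag{13}$$

where, by partial fractions,

$$J(t,y)=\frac{y}{y^2+t^2}-\frac{v\,w'(t)}{v^2+w(t)^2}=\frac1{2i}\left[\frac{\partial_tq(t,-iy)}{q(t,-iy)}-\frac{\partial_tq(t,iy)}{q(t,iy)}\right].\tag{14}$$

The poles at $t=\pm iy$ have canceled. The kernel $J$ is odd and analytic in $y$ for $|y|\le\delta/4$, and $|J|\le2/\delta$.

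Appendix A shows that the other two denominators in Eq. (13) stay away from zero on this disc. It also shows that the three integrals, with absolute values taken inside, add up to less than $5\pi/(\delta\sqrt C)$. So Eq. (13) defines the required extension. $\square$

The comparison function in Proposition 1 is not exact for oscillators. We therefore compare the system with the oscillator that has the same value of $f(y)$. Its parameter is

$$\bar C(y)=\frac{f(y)}{-\ln(1-y^2)}.\tag{15}$$

By Eq. (7), this is the mean of $C_V$ over $[\beta,\beta']$ with weight $\min\{b-\beta,\beta'-b\}/b^2$.

Let $G_H(y,c)$ be the function defined by Eq. (13) for the oscillator, with the same $\delta$. The oscillator's function $g=g_H$ does not depend on $c$. Thus $c$ enters only through the weights $(1+t^2)^{-c}$ and $e^{-cs^2}$, and $G_H$ is jointly analytic in $y$ and $c$ for $\operatorname{Re}c>0$. The moduli of the weights are the weights of the oscillator with parameter $\operatorname{Re}c$. The estimate of Appendix A therefore gives

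$$|G_H(y,c)|\le\frac5{\delta\sqrt{\operatorname{Re}c}},\qquad |y|\le\delta/4.$$

On this disc, Eq. (11) places $g^2$ and $g_H^2$ within $1/32$ of $1$. Hence $\bar C=Cg^2/g_H^2$ is even and analytic, with $\operatorname{Re}\bar C\ge29C/31$.

For real $y>0$, the two complementary error functions coincide, so

$$F(y):=e^{f(y)}\left[Ac_H(y,\bar C(y))-Ac\right]=G_H(y,\bar C(y))-G(y).\tag{16}$$

The right side is odd, analytic, and bounded by $11/(\delta\sqrt C)$ on $|y|\le\delta/4$. Cauchy's estimates yield

$$F(y)=\sum_{j\ge0}a_jy^{2j+1},\qquad |a_j|\le\frac{11}{\delta\sqrt C}\left(\frac4\delta\right)^{2j+1}.\tag{17}$$

To compute the coefficients, note that $e^{f(y)}(1-Ac)=\langle\sinh(y|X|)\rangle_{\bar\beta}$ by Eqs. (5) and (6). Therefore

$$F(y)=\langle\sinh(y|X|)\rangle_{\bar\beta}-e^{f(y)}M_H(\bar C(y))\int_0^y(1-t^2)^{\bar C(y)-1}dt.\tag{18}$$

Thus $a_j$ is determined by $\langle|X|^{2j+1}\rangle_{\bar\beta}$ and by $C_V$ and its first $2j$ derivatives at $\bar\beta$. It does not depend on $\delta$. For example,

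$$a_0=M(\bar\beta)-M_H(C),$$

$$a_1=\frac{\langle|X|^3\rangle_{\bar\beta}}6-\frac{2C+1}{3}M_H(C)-\frac{\bar\beta^2C_V''(\bar\beta)-4\bar\beta C_V'(\bar\beta)}{12}M_H'(C).$$

The law with $k\ge0$ corrections is

$$Ac_k=Ac_H(y,\bar C)-(1-y^2)^{\bar C}\sum_{j=0}^{k-1}a_jy^{2j+1},\qquad \bar C=\bar C(y).\tag{19}$$

**Theorem 1 (Incomplete beta function law to all orders).** *Consider any system, any admissible $\delta$, and any $k\ge0$. For $0<y\le\delta/8$,*

$$|Ac-Ac_k|\le\frac{15\,e^{-f(y)}}{\delta\sqrt C}\left(\frac{4y}{\delta}\right)^{2k+1}.\tag{20}$$

*In particular, $Ac_k\to Ac$ geometrically on this range. If $\delta^2C\ge1$, then*

$$\sup_{R>1}|Ac-Ac_k|\le\frac{K_k}{(\delta^2C)^{k+1}},\tag{21}$$

*where $K_k$ depends only on $k$. For harmonic oscillators, $Ac_k=Ac$ for all $k$ and $R$.*

*Proof.* We have $(1-y^2)^{\bar C}=e^{-f(y)}$. Equation (20) follows by summing the tail of Eq. (17), which is dominated by a geometric series of ratio at most $1/4$. For oscillators, $\bar C=C$ and $F=0$.

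For Eq. (21), put $n=\delta^2C\ge1$ and $u=y/\delta$. If $u\le1/8$, Eqs. (9) and (20) bound the error by $15n^{-1/2}(4u)^{2k+1}e^{-nu^2/2}$. The maximum of this expression over $u>0$ is a constant times $n^{-k-1}$.

If $u>1/8$, then $f(y)\ge nu/16\ge u/32+n/256$. Both $Ac$ and $Ac_H(y,\bar C)$ lie in $[0,e^{-f(y)}]$. By Eq. (17), the error is at most

$$e^{-n/256}\,e^{-u/32}\Big[1+11\sum_{j<k}(4u)^{2j+1}\Big].$$

This too is bounded by $n^{-k-1}$ times a constant depending only on $k$. $\square$

The case $k=1$ reads

$$Ac_1=\frac{2}{B(\bar C,\bar C)}\int_0^{1/(1+R)}[\theta(1-\theta)]^{\bar C-1}d\theta-\frac{R-1}{R+1}\left[\frac{4R}{(1+R)^2}\right]^{\bar C}\big[M(\bar\beta)-M_H(C)\big].\tag{22}$$

Both $Ac_1$ and $Ac_H(y,c_0)$ equal $1-yM(\bar\beta)+O(y^3)$, so Theorem 1 contains Eq. (2).

To discuss large systems, we exclude phase transitions in the usual way, through the complex zeros of $Q$ [14]. A family of systems indexed by $d$ is *noncritical* on $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$ if this interval has a complex neighborhood, independent of $d$, with two properties: $Q$ has no zeros in it, and at its real points $C_V/d$ stays between two positive constants. No independence of the coordinates or smoothness of $\Omega$ is required.

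By Appendix B, a single $\delta$ is then admissible for all $d$ and all $\bar\beta$ in the interval. Theorem 1 becomes

$$|Ac-Ac_k|=O\big(d^{-1/2}|R-1|^{2k+1}\big)\quad(y\le\delta/8),\qquad \sup_{R>1}|Ac-Ac_k|=O(d^{-k-1}).$$

## III. Bounds that hold across phase transitions

Near a transition, $\delta^2C$ need not be large, and Eq. (21) may give no information. In this section, we bound $Ac$ without reference to $\delta$. Fix $\beta$, and for $b\ge\beta$ put

$$\lambda(b)=\frac{M(b)}{2b},\qquad D(b)=\int_\beta^b(a-\beta)\frac{C_V(a)}{a^2}\,da.$$

**Proposition 2.** *For every system and every $b>\beta$,*

$$\lambda(b)\max\{e^{-D(b)},Ac(\beta,b)\}\le-\partial_bAc(\beta,b)\le\lambda(b).\tag{23}$$

*Proof.* Let $S_a(u)=\langle1+\operatorname{sgn}(u-U)\rangle_a$, with $\operatorname{sgn}0=0$. Exchanging $U$ and $U'$ on the region $U'<U$ in Eq. (4), as in Ref. [4], gives $Ac(\beta,b)=\langle S_\beta(U)\rangle_b$.

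Put $s=b-\beta$, $Z=U-\langle U\rangle_b$, and $T(u)=\langle Z\operatorname{sgn}(U-u)\rangle_b$. We may differentiate under the integral because $Q$ is finite near $b$. By Fubini's theorem,

$$-\partial_bAc(\beta,b)=\langle ZS_\beta(U)\rangle_b=\langle T(U)\rangle_\beta=\frac{\langle T(U)e^{sZ}\rangle_b}{\langle e^{sZ}\rangle_b}.\tag{24}$$

The denominator is $e^{D(b)}$, by Taylor's formula for $\ln Q$. The antisymmetry of the sign function gives

$$\langle T(U)\rangle_b=\lambda,\qquad\langle ZT(U)\rangle_b=0,\tag{25}$$

where $\lambda=\lambda(b)>0$. The function $T$ is nondecreasing to the left of $\langle U\rangle_b$, is nonincreasing to its right, and tends to zero at $\pm\infty$. In particular, $T\ge0$.

By Eq. (25), $TP_b/\lambda$ is a probability measure under which $Z$ has mean zero. Jensen's inequality gives $\langle Te^{sZ}\rangle_b\ge\lambda$, which is the first lower bound.

For the upper bound, we use the classical sign-change argument [15]. The set $\{T>\lambda\}$ is a bounded interval, and the bound is immediate if it is empty. Otherwise, let $\chi(U)$ be the affine function that agrees with $e^{sZ}$ at the endpoints of the interval, or the tangent if they coincide. Convexity gives $(T-\lambda)(e^{sZ}-\chi)\le0$ everywhere. Equation (25) gives $\langle(T-\lambda)\chi\rangle_b=0$. Hence $\langle Te^{sZ}\rangle_b\le\lambda\langle e^{sZ}\rangle_b$.

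For the second lower bound, consider $S_\beta(u)/S_b(u)$, which is defined $P_b$-almost everywhere. It is the mean of the increasing function $dP_\beta/dP_b$ under the weight $[1+\operatorname{sgn}(u-U)]P_b(dU)$. At $u=u_1$, this weight is carried by $U\le u_1$. Raising $u$ to $u_2$ adds weight only on $[u_1,u_2]$, so the ratio is nondecreasing. The measure $\nu=S_bP_b$ is a probability measure with $\int Z\,d\nu=\lambda$. Chebyshev's inequality for two nondecreasing functions now gives

$$\langle ZS_\beta\rangle_b=\int Z\,\frac{S_\beta}{S_b}\,d\nu\ge\lambda\int\frac{S_\beta}{S_b}\,d\nu=\lambda\,Ac(\beta,b).\qquad\square$$

Let $M^*$ and $C^*$ be the maxima of $M$ and $C_V$ on $[\beta,\beta']$. Since $1-\beta/a\le\ln(a/\beta)$, we have $D(b)\le\frac12C^*\ln^2(b/\beta)$. Therefore

$$\int_\beta^{\beta'}\lambda(b)\big(1-e^{-D(b)}\big)\,db\le\frac{M^*C^*}{12}\ln^3R.$$

Integrating the three inequalities of Eq. (23) from $Ac(\beta,\beta)=1$ proves the following.

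**Theorem 2 (Two-sided bounds).** *For every system and all $0<\beta<\beta'$,*

$$1-\Lambda\le Ac(\beta,\beta')\le\min\left\{e^{-\Lambda},\ 1-\Lambda+\frac{M^*C^*}{12}\ln^3R\right\}.\tag{26}$$

For instance, $\Lambda=1/4$ forces $0.75\le Ac\le0.779$, whatever the system.

Theorem 2 also gives an incomplete beta function law with an absolute error bound. Choose $c$ so that $M_H(c)=2\Lambda/\ln R$, which is the mean of $M$ with respect to $\ln b$. The system and this oscillator have the same $\Lambda$, so

$$|Ac-Ac_H(y,c)|\le e^{-\Lambda}-1+\Lambda\le\Lambda^2/2.$$

## IV. Consequences of the two theorems

We draw three consequences: an error bound for the empirical law, a schedule with guaranteed acceptance, and the growth of the number of replicas with the dimension.

### A. Validity of the empirical law

**Proposition 3.** *There is an absolute constant $K$ such that, for every system, every admissible $\delta$, and every $R>1$,*

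$$|Ac-\operatorname{erfc}(y\sqrt C)|\le\frac K{\delta^2C},\qquad |Ac-Ac_H(y,C)|\le\frac{2K}{\delta^2C}.\tag{27}$$

*Proof.* Again let $n=\delta^2C$ and $u=y/\delta$. For $u\le1/4$, Proposition 1, the Schwarz lemma, and Eq. (9) give

$$|Ac-\operatorname{erfc}\sqrt f|\le20n^{-1/2}u\,e^{-nu^2/2}.$$

Equation (11) and the mean value theorem give

$$|\operatorname{erfc}\sqrt f-\operatorname{erfc}(y\sqrt C)|\le n^{1/2}u^3e^{-nu^2/2}.$$

Both bounds are at most a constant times $1/n$. For $u>1/4$, the numbers $Ac$ and $\operatorname{erfc}(y\sqrt C)$ lie in $[0,e^{-n/32}]$. This proves the first inequality. Applying it also to the oscillator with $c=C$ proves the second. $\square$

The empirical law of Ref. [3] thus has error $O(1/d)$ for noncritical families. This includes lattice systems, for which Ref. [3] cautioned that it might fail.

The law (2) has the same accuracy. Stirling's formula gives $M_H(c)^2=\frac4\pi[c-\frac14+O(1/c)]$, and Eq. (17) gives $a_0=O(d^{-1/2})$. Hence $c_0=C+O(1)$, so $\operatorname{erfc}(y\sqrt{c_0})-\operatorname{erfc}(y\sqrt C)=O(1/d)$ uniformly in $y$. It remains to apply Eq. (27) to the system and to the oscillator with parameter $c_0$.

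### B. On schedules with a guaranteed acceptance probability

Given $p\in(0,1)$, let $N(p)$ be the least $N$ for which some schedule $\beta_{\min}=\beta_1<\dots<\beta_N=\beta_{\max}$ has $Ac(\beta_i,\beta_{i+1})\ge p$ for all $i$. Let $\Lambda_{\rm tot}$ be the barrier of the whole interval.

By Theorem 2, a step with $\Lambda\le1-p$ always has $Ac\ge p$. A step with $Ac\ge p$ always has $\Lambda\le\ln(1/p)$. Since barriers add, every system satisfies

$$\frac{\Lambda_{\rm tot}}{\ln(1/p)}\le N(p)-1\le\left\lceil\frac{\Lambda_{\rm tot}}{1-p}\right\rceil.\tag{28}$$

The upper bound is realized by the equal-barrier schedule of Ref. [5]. For $p=0.75$, that schedule is therefore within 16% of the shortest one, up to rounding, even across a phase transition.

### C. Growth of the number of replicas with the dimension

For a noncritical family and fixed $p$, we claim that

$$N(p)=\frac1{2\operatorname{erf}^{-1}(1-p)}\int_{\beta_{\min}}^{\beta_{\max}}\frac{\sqrt{C_V(b)}}{b}\,db+O(1).\tag{29}$$

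Reference [3] proves this for oscillators, with error $o(\sqrt d)$.

Call $\ell=\int_\beta^{\beta'}\sqrt{C_V(b)}\,db/b$ the length of a step, and put $\ell_p=2\operatorname{erf}^{-1}(1-p)$. A step with $\ell\le\ell_p$ has $y=O(d^{-1/2})$, since $C_V$ is of order $d$. So does a step with $Ac\ge p$, by $Ac\le e^{-f}$ and Eq. (9). For such steps, Appendix B gives $\ell=2y\sqrt C+O(d^{-1/2})$, and Eq. (27) becomes

$$Ac=\operatorname{erfc}(\ell/2)+O(d^{-1/2}).$$

Hence there is a constant $K'$ such that, for large $d$, the condition $\ell\le\ell_p-K'd^{-1/2}$ is sufficient for $Ac\ge p$, and $\ell\le\ell_p+K'd^{-1/2}$ is necessary. Lengths add and the total length is $O(\sqrt d)$, which proves Eq. (29).

## V. Solvable examples

We first show that the orders in Theorem 1 are attained. Take $d$ independent particles, each in the potential $-\ln(1-|x|)$ on $(-1,1)$, and let $\bar\beta=1$. Then $\Omega(dU)\propto U^{d-1}e^{-U}dU$. This is an oscillator with all inverse temperatures shifted by one, so

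$$C=\frac d4,\qquad f(z)=-4C\ln\Big(1-\frac{z^2}4\Big),\qquad Ac=Ac_H\Big(\frac y2,4C\Big),\qquad M(1)=\tfrac12M_H(4C).$$

The value $\delta=1/2$ is admissible.

Fix $y\in(0,1/8]$ and let $C\to\infty$. Laplace's method in Eq. (6) gives $e^fAc\sim1/(y\sqrt{\pi C})$ and $e^fAc_H(y,\bar C)\sim1/(y\sqrt{\pi\bar C})$. With $\psi(x)=-\ln(1-x)/x$, it follows that

$$\sqrt{\pi C}\,F(y)\longrightarrow\frac1y\left[\sqrt{\frac{\psi(y^2)}{\psi(y^2/4)}}-1\right]=:\sum_{j\ge0}\alpha_jy^{2j+1}.$$

The left side is uniformly bounded on the disc $|y|\le1/8$. Vitali's theorem therefore gives $\sqrt{\pi C}\,a_j\to\alpha_j$.

The identity $x(\ln\psi)'(x)=\int_0^1[(1-x)^{-s}-1]\,ds$ shows that all nonconstant Taylor coefficients of $\ln\psi$ are positive. The same then holds for $\frac12[\ln\psi(x)-\ln\psi(x/4)]$ and for its exponential. Thus every $\alpha_j$ is positive. At $y=\xi/\sqrt C$, with $\xi>0$ fixed, Eq. (17) yields

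$$Ac_k-Ac\sim\frac{\alpha_k}{\sqrt\pi}\,\frac{\xi^{2k+1}e^{-\xi^2}}{C^{k+1}}.\tag{30}$$

So the powers of $y$ and $C$ in Eqs. (20) and (21) cannot be improved for any $k$.

The same example measures the earlier laws. In Eq. (1), substitute $t=2u/(\sqrt\pi M_H(c))$ and put $\zeta=\frac{\sqrt\pi}2yM_H(c)$. Stirling's formula gives, uniformly for bounded $\zeta$,

$$1-Ac_H(y,c)=\frac2{\sqrt\pi}\int_0^\zeta e^{-u^2}\Big[1+\frac{3u^2-2u^4}{4c}\Big]du+O(c^{-2})=\operatorname{erf}\zeta+\frac{\zeta^3e^{-\zeta^2}}{2\sqrt\pi\,c}+O(c^{-2}).$$

The pairs $(y/2,4C)$ and $(y,c_0)$ have the same $\zeta$, which tends to $\xi$. Since $c_0=C+O(1)$,

$$Ac-Ac_H(y,c_0)\sim\frac{3\xi^3e^{-\xi^2}}{8\sqrt\pi\,C}.\tag{31}$$

Moreover, $Ac-(1-\Lambda)\to2\xi/\sqrt\pi-\operatorname{erf}\xi>0$. At a fixed limiting acceptance probability, the errors of Eqs. (3), (2), and (22) are thus of exact orders $1$, $d^{-1}$, and $d^{-2}$, respectively.

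We turn to the three bounds of Theorem 2. For a system with two energy levels, Eq. (25) forces $T=\lambda$ on both levels. Hence $Ac=1-\Lambda$ exactly.

Next fix $\Lambda>0$, take the oscillator with $\ln R=2\Lambda/M_H(c)$, and let $c\to0$. Since $M_H(c)\sim2c$ and $2/B(c,c)\sim c$, Eq. (1) gives $Ac\sim(1+R)^{-c}\to e^{-\Lambda}$. No smaller function of $\Lambda$ is an upper bound for all systems.

Finally, consider a system with finitely many levels. Expanding Eq. (24) in $s$ and using Eq. (25), we find that, as $R\to1$,

$$\frac{Ac-1+\Lambda}{M^*C^*\ln^3R}\longrightarrow\frac1{12}\left[1-\frac{\langle Z^2T\rangle_\beta}{\lambda\langle Z^2\rangle_\beta}\right],$$

where $Z$, $T$, and $\lambda$ are taken at $b=\beta$. Let $Z$ be symmetric, with $|Z|=L>1$ with probability $L^{-3/2}$ and $|Z|=1$ otherwise. Then $T\le2$ everywhere, and $T=L^{-1/2}/2$ on the two outer levels, so $\langle Z^2T\rangle_\beta\le5/2$. Also, $\lambda\ge1/2$ and $\langle Z^2\rangle_\beta\ge\sqrt L$. Letting $L\to\infty$ shows that the constant $1/12$ is best possible.

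## VI. Summary and conclusions

The incomplete beta function, evaluated at a weighted mean of the heat capacity, is the first term of a convergent expansion of the swap acceptance probability. Away from phase transitions, the expansion converges on a range of temperature ratios that does not shrink with the dimension, and each correction gains a factor $1/d$ uniformly in $R$. Equation (22) gains this factor over the law of Ref. [3] while using only the two observables, $M$ and $C_V$, considered there.

The orders in Theorem 1 are sharp, but its numerical constants have not been optimized. For small systems and near phase transitions, Theorem 2 is the more informative statement. It confines the acceptance probability to $[1-\Lambda,e^{-\Lambda}]$ for every system and every pair of temperatures.

## Appendix A: Estimation of the integrals

We bound the three integrals of Eq. (13), with absolute values inside, for complex $|y|\le\delta/4$.

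By Eq. (11), $w(t)^2\ge7t^2/8$ on $[-\tau,\tau]$. Hence

$$I:=\int_{-\tau}^\tau\phi(t)\,dt\le\sqrt{\frac{8\pi}{7C}}<\frac{1.9}{\sqrt C},$$

and the first integral is at most $2I/\delta$.

For the second, we use Wiener's argument. The function $\Delta(t)=\max\{0,1-|t|/\tau\}$ has a nonnegative Fourier transform $\hat\Delta$. For every integer $m$,

$$\int\phi(t)\Delta(t-m\tau)\,dt=\langle\cos(m\tau X)\hat\Delta(X)\rangle_{\bar\beta}\le\langle\hat\Delta(X)\rangle_{\bar\beta}=\int\phi(t)\Delta(t)\,dt\le I.$$

By convexity, $t^{-2}\le\sum_{m\ne0}(m\tau)^{-2}\Delta(t-m\tau)$ for $|t|\ge\tau$. Since $\phi\ge0$, it follows that

$$\int_{|t|>\tau}\frac{\phi(t)}{t^2}\,dt\le\frac{\pi^2I}{3\tau^2}.$$

On this range, $|y^2+t^2|\ge3t^2/4$. The second integral is therefore at most $4\pi^2I/(9\delta)$.

For the third, Eq. (11) gives $|v|^2\le33\delta^2/512$ and $w(\tau)^2\ge112\delta^2/512$. On the range of integration, $|v^2+s^2|\ge79\delta^2/512$ and $|v/(v^2+s^2)|<1.65/\delta$. The third integral is at most $1.65\sqrt\pi/(\delta\sqrt C)$.

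The sum of the three bounds is less than

$$\frac{1.9\,(2+4\pi^2/9)+1.65\sqrt\pi}{\delta\sqrt C}<\frac{15.1}{\delta\sqrt C}<\frac{5\pi}{\delta\sqrt C}.$$

## Appendix B: A criterion for admissibility

**Proposition 4.** *Let $0<\rho\le1/2$ and $\gamma\ge1$. Suppose that $Q(\bar\beta(1+z))\ne0$ for complex $|z|<\rho$, and that $C_V(\bar\beta(1+z))\le\gamma C$ for real $|z|<\rho$. Then $\delta=\rho/(4\sqrt\gamma)$ is admissible. Moreover, for $y\le\rho/2$,*

$$\int_\beta^{\beta'}\frac{\sqrt{C_V(b)}}b\,db=2y\sqrt C\,[1+O(y)],$$

*with a constant depending only on $\rho$ and $\gamma$.*

*Proof.* Let $Z=U-\langle U\rangle_{\bar\beta}$. The function

$$h(z)=\ln\langle e^{-z\bar\beta Z}\rangle_{\bar\beta}=\sum_{m\ge2}h_mz^m$$

is analytic for $|z|<\rho$. It satisfies $h_2=C/2$ and $f(z)=h(z)+h(-z)$, and it is nonnegative on the real axis by Jensen's inequality. By Eq. (7),

$$\operatorname{Re}h(z)\le h(\operatorname{Re}z)\le f(\operatorname{Re}z)\le-\gamma C\ln(1-\rho^2)\le\tfrac43\gamma C\rho^2.$$

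Carathéodory's inequality states that an analytic function on $|z|<\rho$ with $h(0)=0$ and $\operatorname{Re}h\le A$ has $|h_m|\le2A\rho^{-m}$. Thus $|h_m|\le\frac83\gamma C\rho^{2-m}$. For $x=|z|^2/\rho^2\le1/(16\gamma)$,

$$|f(z)-Cz^2|\le\frac{16}3\gamma C|z|^2\frac{x}{1-x}\le\frac{16}{45}C|z|^2,$$

which implies Eq. (8).

The same coefficient bounds give $h''(z)=C[1+O(|z|)]$ for $|z|\le\rho/2$. The integral in the statement equals $\int_{-y}^y\sqrt{h''(z)}\,dz$, and the last claim follows. $\square$
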